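# Towards the Human Bound: Optimal Smoothing Kernels for Every Vocabulary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

If a harmful prompt is $K$ token substitutions away from every safe prompt, an ideal safety detector is robust around it up to radius $K-1$, the *Human Bound*. Randomized-smoothing certificates fall short of this radius, and existing analyses explain the gap only for particular kernels. We ask how precisely the smoothed score must be known to certify radius $d$ when the kernel is arbitrary but chosen before the notion of harm. First, for prompts of length $N$ over $q$ tokens, we show that the largest tolerable error is
$$2^{\pm O(d)}\,(K/N)^{\lceil d/2\rceil}\max\{K/N,\,1/q\}^{\lfloor d/2\rfloor}$$
for all $1\le d<K\le N$ and $q\ge2$. The upper bound covers correlated and input-dependent kernels and the full fractional knapsack certificate. Masking attains this order when $q\ge N/K$, and substitution attains it otherwise. Second, we obtain sharp constants for large vocabularies and an exact vocabulary threshold. For example, for $K\ge3$, masking $K-1$ tokens is an optimal error-free kernel at the Human Bound if and only if $q\ge N-K+3$.

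## 1 Introduction

Randomized smoothing (Cohen et al., 2019) gives provable guarantees for the safety detectors that protect large language models. Chen et al. (2026) compute these guarantees with a fractional knapsack solver for two token kernels. The *absorbing* kernel masks tokens independently, and the *uniform* kernel substitutes them independently. They compare the certified radii with two ceilings. The Human Bound $K-1$ reflects that $K$ edits can make a prompt safe. The Bayesian Bound reflects that noise of rate $\beta$ destroys $K$ critical tokens with probability $\beta^K$.

Neither ceiling tells us which kernel to use. At a matched clean score $p_A$, Chen et al. prove that the uniform kernel is at least as good as the absorbing one. Their experiments mostly favor the absorbing kernel, because the kernel also determines $p_A$. Moreover, the radii are very sensitive to numerical precision: the experiments use a threshold of $4.6\times10^{-5}$ and a million samples per prompt.

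We therefore ask: **what precision does the Human Bound require of the best possible kernel?** We measure precision by the *margin*, the error in the smoothed score that a certificate can tolerate. We require the margin to hold for every notion of harm, with the best detector for each. This charges a kernel both for a weak certificate and for the information it destroys. Table 1 gives the answer.

**Table 1:** Margin at the Human Bound $d=K-1$, for fixed $K$ and large $N$, uniformly in the vocabulary size $q$.

| Kernel | Margin |
|---|---|
| Absorbing, with the best rate $\beta$ | $\Theta(N^{-d(d+1)})$ |
| Mask exactly $K-1$ tokens | $\Theta(N^{-d})$ |
| Best of all kernels | $\Theta\big(N^{-\lceil d/2\rceil}\min\{N,q\}^{-\lfloor d/2\rfloor}\big)$ |

We make three contributions. For all parameters, we determine the optimal margin up to a constant factor per certified token (Theorem 3.2). At the Human Bound, we find the exact vocabulary size at which masking becomes optimal among error-free kernels (Theorem 5.1). For large vocabularies, we determine the leading constant over all kernels, including those that make errors (Theorem 5.2).

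## 2 Background and Preliminaries

**Knapsack certificates.** Let $\mathcal V$ be a vocabulary of size $q\ge2$. A *kernel* assigns to each $x\in\mathcal V^N$ a distribution $p(\cdot|x)$ on a countable set $\mathcal Z$. We assume no independence or symmetry. A *detector* $f:\mathcal Z\to[0,1]$ has smoothed score $g(x)=\mathbb E_{p(\cdot|x)}f$. The knapsack certificate at radius $d$ is
$$p_{adv}(x,p_A)=\min\big\{\mathbb E_{p(\cdot|x')}f' :\ \|x-x'\|_0\le d,\ \ f':\mathcal Z\to[0,1],\ \ \mathbb E_{p(\cdot|x)}f'\ge p_A\big\}$$
(Lee et al., 2019; Chen et al., 2026). Define the *overlap* $\omega(x,x')=\sum_z\min\{p(z|x),p(z|x')\}$, which is one minus the total variation distance. Then
$$p_{adv}(x,p_A)\ \ge\ p_A-1+\min_{\|x-x'\|_0\le d}\omega(x,x').\tag{1}$$
We call the right side the *overlap certificate*. For the absorbing kernel and for uniformly random masks of a fixed size, the knapsack certificate equals its positive part.

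**Kernels and their limits.** Fixed-size masks and their certificate are due to Levine and Feizi (2020), and Zeng et al. (2023) apply them to text. Robey et al. (2023) substitute a fixed fraction of characters. Delattre et al. (2026) extend the knapsack certificate to joint text and image inputs. These works analyze given kernels. The impossibility results of Blum et al. (2020) and Yang et al. (2020) concern additive noise on real vectors and $\ell_p$ attacks with $p>2$. We know of no earlier bound that is tight over all $\ell_0$ kernels.

**Hashing and anticodes.** Locality-sensitive hashing also seeks random maps that merge near points and separate far ones. O'Donnell et al. (2014) show that bit sampling has the optimal exponent unless the far collision probability is tiny. Gordon et al. (2008) compare bit sampling with codes. Our setting includes collision probability zero, and the detector must separate two arbitrary *sets* of inputs. The competition between masking and substitution parallels that between subcubes and balls in the diametric theorem of Ahlswede and Khachatrian (1998). That theorem maximizes cardinality, whereas we need to control pairs at distance $d$.

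## 3 Lower Bounding the Optimal Margin via Fixed-budget Kernels

In this section, we define the margin, state the main theorem, and give the kernels that attain it.

### 3.1 Formulation of the Optimal Margin

An *oracle* labels every input in $\mathcal V^N$ as safe or unsafe. We take the critical-information size $K(x)$ to be the $\ell_0$ distance from $x$ to the nearest safe input, or $\infty$ if there is none. Throughout, $1\le d<K\le N$ and $D=K-1$.

**Definition 3.1** (Margin). A *configuration* is a kernel together with a threshold $\tau$. It has *margin* $\sigma>0$ if, for every oracle, some detector satisfies
$$g(y)\le\tau-\sigma\ \ \text{for all safe }y,\qquad p_{adv}\big(x,g(x)-\sigma\big)\ge\tau\ \ \text{for all }x\text{ with }K(x)\ge K.$$
Let $\sigma^*=\sigma^*(N,q,K,d)$ be the supremum of the margins of all configurations.

Thus safe inputs are accepted, and harmful inputs with $K(x)\ge K$ are certified, even when scores are misestimated by $\sigma$. A confidence bound of width $\sigma$ requires $\Omega(1/\sigma)$ Monte Carlo samples. For the kernels below, the relevant scores are exactly $0$ or $1$, so $O(1/\sigma)$ samples suffice.

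For $r>0$, put
$$\Phi(r)=\Big(\frac rN\Big)^{\lceil d/2\rceil}\max\Big\{\frac rN,\frac1q\Big\}^{\lfloor d/2\rfloor},\qquad \rho=\binom Dd\Big/\binom Nd .$$

**Theorem 3.2.** *For all $q\ge2$ and $1\le d<K\le N$,*
$$\tfrac12(4e)^{-d}\,\Phi(K)\ \le\ \sigma^*\ \le\ 13\cdot1200^{d}\,\Phi(K).$$

We prove the lower bound next and the upper bound in Section 4.

**A Bayesian Bound for all kernels.** Let $R=\sqrt{(N/K)\min\{N/K,q\}}$, so that $R^{-d-1}\le\Phi(K)\le R^{-d}$. As $N/K\to\infty$, the largest radius attainable with margin $\sigma$ is therefore
$$\min\Big\{K-1,\ (1+o(1))\frac{\log(1/\sigma)}{\log R}+O(1)\Big\}.$$
Below the Human Bound, a binary alphabet thus allows asymptotically twice the radius of a large vocabulary.

### 3.2 Two Fixed-budget Kernels

Call a kernel *error-free* if inputs at distance at least $K$ have output distributions with disjoint supports.

**Lemma 3.3.** *An error-free kernel whose overlap is at least $\omega>0$ at all distances up to $d$ has margin $\omega/2$, with $\tau=\omega/2$.*

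*Proof.* Let $f(z)=1$ if no safe input can produce $z$, and $f(z)=0$ otherwise. Then $g(y)=0$ for safe $y$, and $g(x)=1$ when $K(x)\ge K$. By (1), $p_{adv}(x,1-\omega/2)\ge\omega/2$. ∎

**Definition 3.4** (Fixed-budget Kernels). **Mask** masks a uniformly random set of $D$ positions. **Substitute** redraws the tokens at a uniformly random set of $\lfloor D/2\rfloor$ positions, independently and uniformly from $\mathcal V$, without revealing the set. If $D$ is odd, it then masks one position chosen uniformly and independently from all $N$.

Both kernels are error-free, since two inputs with a common output differ in at most $D$ positions. At distance $j\le d$, Mask has overlap
$$\binom Dj\Big/\binom Nj\ \ge\ \rho\ \ge\ \Big(\frac{K}{2eN}\Big)^d.$$
Its best margin is exactly $\rho/2$, because any margin must satisfy $\rho-\sigma\ge\tau\ge\sigma$.

**Proposition 3.5.** (Proof in Appendix A.1.) *At all distances up to $d$, Substitute has overlap at least $(4e)^{-d}(K/N)^{\lceil d/2\rceil}q^{-\lfloor d/2\rfloor}$.*

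Taking the better of the two kernels proves the lower bound in Theorem 3.2. Intuitively, a mask must hit all $d$ attacked positions. With substitution, the clean and attacked prompts can meet halfway. Each needs only half the hits, but must also draw the right tokens.

## 4 Upper Bounding the Optimal Margin via Random Oracles

We now fix an arbitrary configuration with margin $\sigma$. We linearize its certificate, and then find an oracle on which the overlapping part of the kernel carries almost no information.

For a function $\psi$ on $\mathcal V^N$, write $\psi(A)=\sum_{x\in A}\psi(x)$ and $|\psi|=\psi(\mathcal V^N)$. Let $L_z(x)=p(z|x)$, so that $\sum_z|L_z|=q^N$. Let $T$ be the symmetric stochastic matrix that moves $x$ to a uniformly random input at distance exactly $d$.

### 4.1 Linearizing the Knapsack Certificate

For each of the finitely many oracles, fix a detector as in Definition 3.1. Let $a(x)\ge0$ be the largest value of $1-g(x)$ over oracles with $K(x)\ge K$. The all-unsafe oracle is always among these. Let $b=\tau-\sigma$, which is nonnegative because some oracle has a safe input.

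**Lemma 4.1.** *For every ordered pair $x,x'$ at distance $d$, there is $t=t(x,x')\in[0,1]$ such that*
$$\sum_z\min\{tL_z(x),(1-t)L_z(x')\}\ \ge\ t\,a(x)+(1-t)\,b+\sigma.\tag{2}$$

*Proof.* We have $p_{adv}(x,1-a(x)-\sigma)\ge b+\sigma$. Hence the convex set of points $(1-\mathbb E_{p(\cdot|x)}f',\ \mathbb E_{p(\cdot|x')}f')$ avoids the open quadrant $\{u<a(x)+\sigma,\ v<b+\sigma\}$. A separating line has a nonnegative normal, which we scale to $(t,1-t)$. The minimum of $tu+(1-t)v$ over the convex set is the left side of (2). Its supremum over the quadrant is the right side. ∎

The weights $t$ may vary between pairs, but they do not depend on the oracle. Define
$$\mu_z(x,x')=T(x,x')\min\{tL_z(x),(1-t)L_z(x')\},$$
and let $\psi_z$ and $\varphi_z$ be its first and second marginals. Whatever the value of $t$,
$$\mu_z(x,x')\le T(x,x')\min\{L_z(x),L_z(x')\},\qquad \mu_z(x,x')\le\tfrac12T(x,x')\sqrt{L_z(x)L_z(x')}.\tag{3}$$

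**Definition 4.2** (Random Oracle). A *random oracle* is a random pair of sets $H,B\subseteq\mathcal V^N$ at distance at least $K$, such that $\Pr(x\in H)=\Pr(x\in B)=\theta>0$ for all $x$. We write $X[\psi]=\psi(H)/\theta$ and $Y[\psi]=\psi(B)/\theta$. Both have mean $|\psi|$.

**Proposition 4.3.** *Every random oracle satisfies*
$$\sigma q^N\le\frac12\sum_z\mathbb E\big|X[\psi_z]-Y[\varphi_z]\big|.$$

*Proof.* Put $\alpha(x)=\sum_{x'}T(x,x')\,t(x,x')$ and $\alpha'(x')=\sum_xT(x,x')(1-t(x,x'))$. Then $\psi_z\le\alpha L_z$ and $\varphi_z\le\alpha'L_z$. Multiplying (2) by $T(x,x')$ and summing gives
$$\sum_z|\psi_z|\ge|\alpha a|+b|\alpha'|+\sigma q^N.$$
For a realization $(H,B)$, let $f$ be the detector of the oracle whose safe set is $B$. Every $x\in H$ has $K(x)\ge K$, so
$$\begin{aligned}\sum_z\min\{X[\psi_z],Y[\varphi_z]\}&\le\sum_z\big((1-f(z))X[\alpha L_z]+f(z)Y[\alpha'L_z]\big)\\&=X[\alpha(1-g)]+Y[\alpha'g]\ \le\ X[\alpha a]+bY[\alpha'].\end{aligned}$$
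The last expression has mean $|\alpha a|+b|\alpha'|$. Since $|\psi_z|=|\varphi_z|$, each minimum on the left has mean $|\psi_z|-\frac12\mathbb E|X[\psi_z]-Y[\varphi_z]|$. Comparing the two displays proves the claim. ∎

### 4.2 Hiding the Overlap from the Detector

For $A\subseteq\mathcal V^N$, define $\deg_A(x)=\mathbf 1_A(x)\sum_{x'\in A}T(x,x')$.

**Theorem 4.4.** (Proof in Appendix A.2.) *There is a random oracle such that, for every set $A$ and every function $0\le\psi\le\deg_A$,*
$$\mathbb E\big|X[\psi]-|\psi|\big|\le13\cdot1200^d\,\Phi(K)\,|A|.$$
*The same bound holds for $Y$.*

The proof cuts $A$ into clusters. A cluster of radius $O(K)$ contains few pairs at distance $d$, so $\psi$ has little mass there. A wider cluster can hold more mass, but that mass is spread out, so the random set $H$ samples it accurately.

**Proof of the upper bound in Theorem 3.2.** Decompose $L_z=\sum_kc_k\mathbf 1_{A_k}$ into nested level sets, with $c_k>0$. Then
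$$\min\{L_z(x),L_z(x')\}=\sum_kc_k\mathbf 1_{A_k}(x)\mathbf 1_{A_k}(x').\tag{4}$$
By (3), both $\psi_z$ and $\varphi_z$ are at most $\sum_kc_k\deg_{A_k}$. Splitting proportionally at each point, each can be written as $\sum_kc_k\psi^{(k)}$ with $0\le\psi^{(k)}\le\deg_{A_k}$. Theorem 4.4 and the triangle inequality give
$$\tfrac12\mathbb E|X[\psi_z]-Y[\varphi_z]|\le13\cdot1200^d\,\Phi(K)\,|L_z|.$$
Sum over $z$ and apply Proposition 4.3. ∎

## 5 Case Studies

Theorem 3.2 leaves a constant factor per token undetermined. We remove it in two settings, and then measure the cost of masking tokens independently.

### 5.1 The Exact Vocabulary Threshold at the Human Bound

**Theorem 5.1.** (Proof in Appendix B.1.) *Let $K\ge3$ and $d=K-1$. The margin $\frac12\binom N{K-1}^{-1}$ of Mask is the largest among error-free kernels if and only if $q\ge N-K+3$.*

Below this threshold, Mask is improved by occasionally exchanging two masks for one unmarked substitution.

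### 5.2 Sharp Constants for Large Vocabularies

**Theorem 5.2.** (Proof in Appendices B.2 and B.3.) *Let $q\ge N$ be a prime power.*

*(a) If the overlap certificate replaces $p_{adv}$ in Definition 3.1, the optimal margin over all kernels is exactly $\rho/2$.*

*(b) If $q-1\ge8d^3$, then for the knapsack certificate,*
$$\frac\rho2\ \le\ \sigma^*\ \le\ \Big(1+\frac{20d}{(q-1)^{1/3}}\Big)\frac\rho2 .$$

The hard oracles for (a) are instances of Shamir's (1979) secret sharing. The tokens are shares and the label is the secret, which survives any $K-1$ masks and is lost after any $K$.

**Other vocabulary sizes.** Restricting a configuration to a sub-vocabulary preserves its margin: extend each oracle by declaring the remaining inputs unsafe. Thus $\sigma^*$ is nonincreasing in $q$, and the upper bounds above pass to every larger vocabulary. The hypothesis $q\ge N$ in (a) cannot be lowered in general. The kernel in Appendix B.1 exceeds $\rho/2$ at $(K,d)=(3,2)$ whenever $q<N$.

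**A numerical example.** Take $q=50{,}257$, as in Chen et al. (2026), with $N=60$ and $K=15$. The Human Bound is $14$. Mask certifies radius $6$ with margin above $2.9\times10^{-5}$. Applying (b) to a sub-vocabulary of size $223^2$ shows that no kernel certifies radius $7$ with margin $2.2\times10^{-5}$.

### 5.3 The Cost of Independent Masking

**Proposition 5.3.** (Proof in Appendix B.4.) *Let $d=K-1$ and $n=\lfloor N/K\rfloor\ge2$. For every $q$, the supremum $\sigma_{\rm abs}$ of the absorbing kernel's margins over all $\beta$ and $\tau$ satisfies*
$$\frac14\Big(2\binom NK\Big)^{-(K-1)}\le\sigma_{\rm abs}\le\frac12\Big(\frac2n\Big)^{K(K-1)}.$$

For fixed $K$, independent masking therefore raises the inverse margin of Mask to the $K$-th power, up to constants. The estimate $p_A\le1-\beta^K$ behind the Bayesian Bound misses this effect. It accounts for one critical set, while a prompt can have order $N^K$ of them.

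## 6 Conclusion and Future Work

### 6.1 Conclusion

The Human Bound is always attainable by smoothing, and we have determined the precision it requires up to a constant factor per token. Two simple kernels with fixed noise budgets reach this precision, and the vocabulary size decides between them. In the worst case over oracles, input-dependent noise cannot improve the order of the margin. For sufficiently large vocabularies, it cannot improve the leading constant either.

### 6.2 Future Extensions

We do not know whether $\sigma^*=\rho/2$ holds exactly for all $q\ge N$ under the knapsack certificate. Below the threshold of Theorem 5.1, the diametric theorem suggests that the exact optimum combines masks and substitutions in proportions that depend on $q$. Appendix C discusses the scope of the model.

## A Proofs for Arbitrary Vocabularies

### A.1 Proof of Proposition 3.5

Let $r=\lfloor D/2\rfloor$, and let $x,x'$ differ on a set $S$ of size $j\ge1$.

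First suppose $j\le2r$. Post-processing cannot reduce overlap, so we may ignore the final mask. Put $u=\lceil j/2\rceil$ and $v=\lfloor j/2\rfloor$, and write $S=S_1\cup S_2$ with $|S_1|=|S_2|=u$.

On input $x$, consider the event that the redrawn set meets $S$ exactly in $S_1$, and that the $v$ positions of $S_1\setminus S_2$ receive the tokens of $x'$. On input $x'$, consider the symmetric event with $S_2$. The two conditional output distributions coincide. Writing $(n)_k$ for the falling factorial, both events have probability
$$\frac{(r)_u(N-r)_v}{(N)_j}\,q^{-v}\ \ge\ \Big(\frac K{4eN}\Big)^u(2eq)^{-v}.$$
Here we used $(n)_k\ge(n/e)^k$, $r\ge K/4$, and $N-r\ge N/2$.

The remaining case is $j=D=2r+1$. With probability $1/N$, the mask hides a prescribed position of $S$, leaving $2r$ differences. Since $K=2r+2\le4e\cdot2^r$, the overlap is at least
$$\frac1N\Big(\frac K{4eN}\Big)^r(2eq)^{-r}\ge(4e)^{-j}(K/N)^{r+1}q^{-r}.$$

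In both cases the overlap is at least $(4e)^{-j}(K/N)^{\lceil j/2\rceil}q^{-\lfloor j/2\rfloor}$, which decreases in $j$. ∎

### A.2 Proof of Theorem 4.4

We use two standard tools: small-bias sets (Naor and Naor, 1993) and ball growing (Awerbuch, 1985). Let $\mathcal B(c,r)$ denote the $\ell_0$ ball of radius $r$ around $c$.

**Step 1: Balls contain few pairs at distance $d$.** We claim that, for $r\ge1$ and $W\subseteq\mathcal B(c,r)$,
$$\sum_{x,x'\in W}T(x,x')\le2\cdot4^d\,\Phi(r)\,|W|.\tag{5}$$
By the symmetry of $T$, it suffices to show that a step from $x\in W$ ends no farther from $c$ with probability at most $4^d\Phi(r)$.

Suppose exactly $i$ of the $d$ changed positions are ones where $x$ agrees with $c$. The other $d-i$ lie among the at most $r$ disagreements, and at least $i$ of them must be changed to agree with $c$. Ordering the changes at random, a union bound gives probability at most
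$$\sum_{i\le d/2}\frac{d!}{i!\,i!\,(d-2i)!}\Big(\frac rN\Big)^{d-i}\Big(\frac2q\Big)^i\le(1+1+2)^d\,\Phi(r).$$

**Step 2: Construct the oracle.** Put $s=7K$ and $n=42K$. There are vectors $v_1,\dots,v_n\in\mathbb F_2^s$ such that every nonzero linear functional equals $1$ on at least $n/4$ of them. Indeed, by Hoeffding's inequality, random vectors fail with probability at most $2^se^{-n/8}<1$. The number of sums of at most $K$ of these vectors is at most $(42e)^K<2^s$. Choose a vector $u$ that is not such a sum.

Independently and uniformly, draw $F_0\in\mathbb F_2^s$, indices $\iota_1,\dots,\iota_N\in[n]$, and functions $h_1,\dots,h_N:\mathcal V\to\mathbb F_2$. Define
$$F(x)=F_0+\sum_ih_i(x_i)\,v_{\iota_i},\qquad H=F^{-1}(0),\qquad B=F^{-1}(u).$$
By the choice of $u$, this is a random oracle with $\theta=2^{-s}$.

If $\|x-y\|_0=j$, then $F(x)-F(y)$ is a sum of $j$ independent vectors. On each of them, every nontrivial character has mean in $[0,3/4]$. Fourier inversion gives $\Pr(F(x)=F(y))\le2^{-s}+(3/4)^j$. Hence, for $\psi\ge0$,
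$$\operatorname{Var}X[\psi]\le2^{7K}\sum_{x,y}\psi(x)\psi(y)(3/4)^{\|x-y\|_0}.\tag{6}$$
The variable $Y[\psi]$ has the same distribution as $X[\psi]$.

**Step 3: Remove one cluster.** We induct on $|A|$, the empty set being trivial. Let $\kappa=6/5$. Choose a center $c$ and an integer $r\ge0$ maximizing $\kappa^{-r}|A\cap\mathcal B(c,r)|$, and put $U=A\cap\mathcal B(c,r)$. Then $U$ is nonempty, and every ball of radius $j$ contains at most $\kappa^{j-r}|U|$ points of $A$.

Put $\zeta=d/K<1$ and $\Lambda=100^d\Phi(K)$. Since $1+w\le20e^{w/20}$ for $w\ge0$,
$$\Phi(j+d)\le(1+j/K)^d\,\Phi(K)\le20^de^{\zeta j/20}\,\Phi(K).$$
Apply (5) to $A\cap\mathcal B(x,j+d)$ and use $4\kappa\le5$. For every $x$ and $j\ge0$, we obtain
$$\sum_{y\in\mathcal B(x,j)}\deg_A(y)\le2\Lambda e^{\zeta j/20}\kappa^{j-r}|U|.\tag{7}$$

Split $\psi=\psi_1+\psi_2$, where $\psi_2=\min\{\psi,\deg_{A\setminus U}\}$. The induction hypothesis applies to $\psi_2$ and $A\setminus U$. Also $0\le\psi_1\le\deg_A-\deg_{A\setminus U}$, so (7) gives
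$$|\psi_1|\le2\sum_{y\in U}\deg_A(y)\le4\Lambda e^{\zeta r/20}|U|.$$

**Step 4: Bound the cluster's contribution.** For every $x$, (7) also gives
$$\sum_y\psi_1(y)(3/4)^{\|x-y\|_0}\le2\Lambda\kappa^{-r}|U|\sum_{j\ge0}\big(0.9\,e^{1/20}\big)^j\le38\Lambda\kappa^{-r}|U|.$$
By (6), $\operatorname{Var}X[\psi_1]\le152\cdot2^{7K}\kappa^{-r}e^{\zeta r/20}\Lambda^2|U|^2$. The mean absolute deviation of a nonnegative variable is at most twice its mean, and at most its standard deviation. Therefore
$$\mathbb E\big|X[\psi_1]-|\psi_1|\big|\le13\Lambda|U|\,e^{\zeta r/20}\min\big\{1,(2^{7K}\kappa^{-r})^{1/2}\big\}.$$
Now use $\min\{1,w\}\le w^\zeta$ and $e^{1/20}<\sqrt\kappa$. The right side is at most $13\cdot2^{7d/2}\Lambda|U|\le13\cdot1200^d\Phi(K)|U|$. Adding the bound for $\psi_2$ completes the induction. ∎

## B Proofs for the Case Studies

Inner products and the norm $\|\cdot\|_2$ use counting measure on $\mathcal V^N$.

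### B.1 Proof of Theorem 5.1

**Optimality when $q\ge N-K+3$.** By (2) and (3), every margin satisfies
$$\sigma q^N\le\frac12\sum_z\big\langle\sqrt{L_z},T\sqrt{L_z}\big\rangle.$$
For an error-free kernel, the support of each $L_z$ has diameter at most $D$. It suffices to prove $\langle h,Th\rangle\le\|h\|_2^2/\binom ND$ for every real $h$ with such a support. We use Delsarte's (1973) inequalities in generating-function form.

Put $\varepsilon=1/(q-1)$, and let $R_i$ be the operator that replaces token $i$ by a uniformly random different token. The $R_i$ are symmetric, commute, and have eigenvalues $1$ and $-\varepsilon$. Define
$$s_w=\sum_{|S|=w}\Big\langle h,\prod_{i\in S}R_i\,h\Big\rangle.$$
Then $s_0=\|h\|_2^2$, $s_D=\binom ND\langle h,Th\rangle$, and $s_w=0$ for $w>D$. We must show $s_D\le s_0$.

Both $I-R_i$ and $R_i+\varepsilon I$ are positive semidefinite. Hence the polynomial
$$E(u)=\Big\langle h,\prod_{i=1}^N\big(I-R_i+u(R_i+\varepsilon I)\big)h\Big\rangle$$
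has nonnegative coefficients. Expanding the product gives $E(u)=(1+\varepsilon u)^{N-D}P(u)$, where
$$P(u)=\sum_{w\le D}s_w(u-1)^w(1+\varepsilon u)^{D-w}=\sum_{j\le D}P_ju^j.$$
Evaluating $P$ at $1$ and at $-1/\varepsilon$ yields
$$(1+\varepsilon)^D(s_0-s_D)=\sum_{j<D}P_j\big(1-(-\varepsilon)^{D-j}\big)=(1+\varepsilon)\,[u^{D-1}]\frac{E(u)}{(1-u)(1+\varepsilon u)^{N-D+1}},$$
where $[u^k]$ extracts a coefficient. The series multiplying $E(u)$ equals
$$\exp\sum_{k\ge1}\frac{1+(N-D+1)(-\varepsilon)^k}{k}\,u^k.$$
Our hypothesis says $(N-D+1)\varepsilon\le1$, so this series also has nonnegative coefficients. Thus $s_D\le s_0$.

**Suboptimality when $q\le N-K+2$.** Consider the kernel that masks $D-2$ random positions and changes one random position among the other $n=N-D+2$ to a uniformly random different token. It is error-free.

For inputs at distance $D$, all masks land on differing positions with probability $\binom D2/\binom N{D-2}=\rho\binom n2$. Given such a mask, two outputs each have probability $1/(n(q-1))$ under both inputs. The overlap is therefore at least $\rho(n-1)/(q-1)>\rho$.

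Use this kernel with a small positive probability, and use Mask otherwise. The number of masks reveals the choice, so the mixture is error-free and its overlaps are the corresponding weighted averages. Mask has overlap $\rho$ at distance $D$, and strictly more at smaller distances. So the mixture has overlap greater than $\rho$ at every distance up to $D$. Lemma 3.3, which uses only the overlap certificate, gives a margin greater than $\rho/2$. ∎

### B.2 Proof of Theorem 5.2(a)

Identify $\mathcal V$ with $\mathbb F_q$ and fix $N$ distinct evaluation points. Let $C_m$ be the Reed–Solomon code of polynomials of degree less than $N-m$, with $C_N=\{0\}$. Distinct words of $C_m$ differ in more than $m$ positions. Any $N-m$ coordinates of a random word of $C_m$ are uniformly distributed.

For $0\le m<N$, fix $c_m\in C_m\setminus C_{m+1}$. Let $\pi$ be a uniformly random isometry of $\mathcal V^N$, and set
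$$H_m=\pi(C_{m+1}),\qquad B_m=\pi(c_m+C_{m+1}).$$
Define $X_m,Y_m$ as in Definition 4.2, with $\theta=q^{-m-1}$. For $m\ge D$, the pair is a random oracle. Put
$$G_m(h)=\frac{q^{m+1}}2\,\mathbb E\big(h(H_m)-h(B_m)\big)^2,\qquad w_m=\binom m{d-1}\Big/\binom Nd.$$
Note that $\sum_{m<k}w_m=\binom kd/\binom Nd$.

**Lemma B.1.** *For every real function $h$, we have $\langle h,(I-T)h\rangle=\sum_{m<N}w_mG_m(h)$.*

*Proof.* Both sides are isometry-invariant quadratic forms. They are therefore linear combinations of the forms $Q_j(h)=\sum_{\|x-y\|_0=j}h(x)h(y)$, for $0\le j\le N$. Let $h_k$ be the indicator of a subcube with $k$ free coordinates. Then $Q_j(h_k)\ne0$ exactly when $j\le k$. By triangularity, it suffices to check the identity on $h_0,\dots,h_N$.

On $h_k$, the left side is $q^k\big(1-\binom kd/\binom Nd\big)=q^k\sum_{m\ge k}w_m$. If $m\ge k$, the subcube contains at most one point of $H_m\cup B_m$, so $G_m(h_k)=q^k$. If $m<k$, it fixes at most $N-m-1$ coordinates. It then contains equally many points of $H_m$ and $B_m$, so $G_m(h_k)=0$. ∎

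We now pass from squares to absolute values through indicator functions, as in lower bounds for $\ell_1$ embeddings (Linial et al., 1995). Khot and Naor (2006) use quotients by codes for such bounds.

If $h$ is an indicator, then $h(H_m)-h(B_m)$ is an integer, so its square is at least its absolute value. Lemma B.1 gives
$$\sum_{x,x'}T(x,x')|h(x)-h(x')|\ \ge\ \sum_{m\ge D}w_m\,\mathbb E\big|X_m[h]-Y_m[h]\big|.\tag{8}$$
The left side is additive over nested level sets and the right side is subadditive. Hence (8) holds for every $h\ge0$.

Suppose a configuration has margin $\sigma$ under the overlap certificate. Define $a$ and $b$ as in Section 4.1, and let $\Delta=\sum_x(1-a(x)-b)\le q^N$. For $m\ge D$, the detector of the oracle with safe set $B_m$ gives
$$X_m[1-a]-Y_m[b]\ \le\ X_m[g]-Y_m[g]\ \le\ \sum_z\big(X_m[L_z]-Y_m[L_z]\big)_+ .$$
Each difference on the right has mean zero, so $\Delta\le\frac12\sum_z\mathbb E|X_m[L_z]-Y_m[L_z]|$. Summing (8) over $h=L_z$ now yields
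$$\sum_{x,x'}T(x,x')\big(1-\omega(x,x')\big)\ge(1-\rho)\Delta.$$
The overlap certificate requires $1-\omega(x,x')\le1-a(x)-b-2\sigma$. The left side is therefore at most $\Delta-2\sigma q^N$, and $2\sigma q^N\le\rho\Delta\le\rho q^N$. Mask attains equality. ∎

### B.3 Proof of Theorem 5.2(b)

Put $\eta=(q-1)^{-1/3}$, so that $d\eta\le1/2$. For a set $A$, let $\nu(A)=|A|/(q-1)^D$, and call $A$ *small* if $\nu(A)\le\eta^{-2}$. Let $\lambda(A)$ be the operator norm of $T$ restricted to $A$. By Perron–Frobenius, it is an eigenvalue with a nonnegative eigenvector.

We use the following counting fact twice. Suppose that distinct words of $W\subseteq\mathbb F_q^N$ differ in more than $k$ positions, and that its nonzero words have weight at least $k$. Then a uniformly random word with a given nonempty support lies in $W$ with probability at most $(q-1)^{-k}$. This is trivial if the support has fewer than $k$ positions. Otherwise, condition on all but $k$ of the nonzero entries.

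**Step 1: Bound $\lambda(A)$.** Given $x\in H_m$, the word $\pi^{-1}(y)-\pi^{-1}(x)$ is uniform among words of weight $\|x-y\|_0$. The counting fact for $c_m+C_{m+1}$ gives $\Pr(y\in B_m\mid x\in H_m)\le(q-1)^{-m-1}$.

Let $h\ge0$ be supported on $A$. Expand the square in $G_m$, use $h(H_m)^2\ge\sum_{x\in H_m}h(x)^2$ and the same bound for $B_m$, and apply Cauchy–Schwarz. This gives
$$G_m(h)\ge\|h\|_2^2\big(1-|A|(q-1)^{-m-1}\big).$$
Also $G_m(h)\ge0$. The weights satisfy $w_D\le d\rho$ and $w_{m+1}\le d\,w_m$ for $m\ge D$. Lemma B.1 therefore implies
$$\lambda(A)\le\rho\Big(1+\sum_{i\ge1}d^i\min\{1,\nu(A)\eta^{3i}\}\Big).$$
For small $A$, the $i$-th term is at most $(d\eta)^i$. For other $A$, we use $\min\{1,w\}\le\sqrt w$. Summing the geometric series, we obtain
$$\lambda(A)\le(1+2d\eta)\rho\ \ \text{if $A$ is small},\qquad \frac{\lambda(A)}{\sqrt{\nu(A)}}\le3d\eta\rho\ \ \text{otherwise}.\tag{9}$$

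**Step 2: Construct the oracle.** Let $C=x_0+MC_D$, where $x_0$ is a uniform vector and $M$ is an independent uniform invertible diagonal matrix. Assign each point of $C$ to $H$ or $B$ by an independent fair coin. This is a random oracle with $\theta=q^{-D}/2$.

Let $\hat\psi$ be the Fourier transform with respect to the additive characters $\chi_\xi$, normalized so that $\sum_\xi|\hat\psi(\xi)|^2=q^N\|\psi\|_2^2$. Then
$$\mathbb E\big[X[\psi]\mid C\big]=q^D\psi(C)=\sum_{\xi:\,M\xi\in C_D^\perp}\hat\psi(\xi)\chi_\xi(x_0).$$
The code $C_D^\perp$ has minimum distance $N-D+1$. By the counting fact and orthogonality of characters, this conditional mean has variance at most $(q-1)^{D-N}q^N\|\psi\|_2^2$. The coins add variance $q^D\|\psi\|_2^2$. Since $N\le q$, we have $(q/(q-1))^N\le4$, and so
$$\operatorname{Var}X[\psi]\le8(q-1)^D\|\psi\|_2^2 .$$
If $0\le\psi\le\deg_A$, then $\|\psi\|_2^2\le\lambda(A)^2|A|$. When $A$ is not small, (9) gives
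$$\mathbb E\big|X[\psi]-|\psi|\big|\le9d\eta\rho\,|A|,\tag{10}$$
and likewise for $Y$.

**Step 3: Combine the bounds.** Fix $z$, and let $A_0$ be the largest small level set of $L_z$, possibly empty. Split $\mu_z$ into its restriction to $A_0\times A_0$ and a remainder.

The restriction contributes at most its total mass to $\frac12\mathbb E|X[\psi_z]-Y[\varphi_z]|$. By (3) and (9), this mass is at most $\frac12(1+2d\eta)\rho|L_z|$.

For pairs outside $A_0\times A_0$, only level sets that are not small contribute to (4). Split the two marginals of the remainder over these level sets, as in Section 4.2. By (10), the remainder contributes at most $9d\eta\rho|L_z|$.

Summing over $z$ and applying Proposition 4.3 gives $\sigma\le\frac12(1+20d\eta)\rho$. Mask gives the lower bound. ∎

### B.4 Proof of Proposition 5.3

The absorbing certificate is $\max\{0,p_A-1+\beta^d\}$ (Chen et al., 2026).

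**Lower bound.** Take $\beta=1/(2\binom NK)$ and the detector from Lemma 3.3. Safe inputs have score $0$. An input with $K(x)\ge K$ is detected unless at least $K$ tokens are masked. Its score is therefore at least $1-\binom NK\beta^K=1-\beta^d/2$, so $\sigma=\tau=\beta^d/4$ is feasible.

**Upper bound.** Identify $\mathcal V$ with $\mathbb Z_q$, and choose $K$ disjoint blocks of $n$ positions. Let $H$ consist of the inputs whose block sums are all $0$, and let the safe set $B$ consist of those whose block sums are all $1$. These sets are at distance $K$.

Each block contains a mask with probability $u=1-(1-\beta)^n$. When every block does, uniformly random inputs from $H$ and from $B$ have identical output distributions. Their average scores thus differ by at most $1-u^K$. Margin $\sigma$ requires a difference of at least $1-\beta^d+2\sigma$. Hence
$$0<2\sigma\le\beta^{K-1}-u^K.$$
In particular, $0<\beta<1$ and $u<\sqrt\beta$. From $(1-\beta)^{n-1}\le1/(1+(n-1)\beta)$, we also get
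$$u\ge\frac{n\beta}{1+(n-1)\beta}.$$
Together these give $(1-\sqrt\beta)\big(1-(n-1)\sqrt\beta\big)>0$. So $(n-1)\beta<1$, and $u\ge n\beta/2$. The inequality $u^K<\beta^{K-1}$ then forces $\beta<(2/n)^K$. Finally, $\sigma\le\beta^{K-1}/2$ gives the claim. ∎

## C Limitations

**Worst-case oracles.** The detector may depend on the oracle, but the kernel and threshold are chosen first. Natural language may be easier than our hard oracles, and a kernel designed for one oracle can evade the bounds. For example, outputting a single bit with mean $\min\{K(x),K\}/K$ gives margin $(1-d/K)/2$ for that oracle. Our results show that improving on Theorem 3.2 within this framework requires semantic knowledge in the kernel or assumptions on the oracle.

**Constants.** We have not optimized the constants in Theorem 3.2, and its upper bound is informative only when $N/K$ is large. Theorems 5.1 and 5.2 do not have this restriction.

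**Scope.** Detectors are computationally unrestricted, and we report no experiments. The results concern token substitutions and fractional certificates computed from one clean score. They do not cover insertions, deletions, or certificates that use further information about the detector.
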